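\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EX}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\sm}{\setminus}

\title{The Approximability of Fair and Robust Graph Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fair and robust graph covering problem of Rahmattalabi et al., a planner selects $I$ monitors in a social network, up to $J$ of them fail, and the goal is to maximize the worst-case coverage of the worst-off of $C$ groups. We determine how well this can be done in polynomial time. Without failures, the optimal approximation ratio is $1-1/e$ for every fixed $C$. We show that for a small positive failure rate $\gamma=J/I$ it is instead $1-e^{-1/C}$, up to an error that vanishes with $\gamma$. For all $C\ge2$ and $0<\gamma<1/C$ the optimal ratio is $\Theta((1-C\gamma)/C)$, and from $\gamma=1/C$ on no constant ratio is possible. For many groups we also find the leading constant: at $\gamma=\alpha/C$ the ratio is asymptotic to $\frac{2(1-\alpha)}{(2-\alpha)C}$. The algorithmic guarantees are unconditional. The matching hardness results assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For a single group and $J=o(I)$, our algorithm raises the guarantee for robust coverage from $0.387$ to the optimal $1-1/e$.
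\end{abstract}

\section{Introduction}

\textbf{Motivation.} Peer-based programs for suicide prevention and disaster preparedness train a few members of a community to watch over their friends. Some of these monitors will be unavailable when they are needed, and the resulting gaps should not fall on one demographic group. Rahmattalabi et al.~\cite{source} modeled both concerns in one optimization problem: choose $I$ monitors so that, whichever $J$ of them fail, every group keeps as large a covered fraction as possible. They showed that an existing robust algorithm covers racial groups very unevenly on real networks. They also proposed a method based on mixed-integer programming that does much better on their data. That method has neither a polynomial running time bound nor an approximation guarantee.

Their work leaves open how much of the best possible protection an efficient algorithm can promise to the worst-off group. With fairness alone and a fixed number $C$ of groups, the answer is $1-1/e$, as for ordinary maximum coverage~\cite{cvz,feige}. We show that with failures alone, at a small rate, the answer is again $1-1/e$. With both, it falls to $1-e^{-1/C}$; see Table~\ref{tab:ratios}. The reason is that an efficient planner cannot tell \emph{which} group is exposed to a damaging set of failures. The optimum spends its spare monitors on that group, whereas the planner must insure all of them.

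\begin{table}[h]
\centering\small
\begin{tabular}{lccccc}
\toprule
Failure rate & $C=2$ & $C=3$ & $C=4$ & $C=5$ & $C=10$\\
\midrule
$\gamma=0$ (known) & 0.632 & 0.632 & 0.632 & 0.632 & 0.632\\
$\gamma\downarrow0$ (this paper) & 0.393 & 0.283 & 0.221 & 0.181 & 0.095\\
$\gamma=0.1$ (this paper) & 0.266--0.376 & 0.175--0.253 & 0.120--0.182 & 0.083--0.134 & 0\\
\bottomrule
\end{tabular}
\caption{The best polynomial-time approximation ratio for the coverage of the worst-off group, under Assumption~\ref{ass}. The motivating experiment of~\cite{source} has $\gamma=0.1$ and four or five groups.}
\label{tab:ratios}
\end{table}

\noindent\textbf{Proposed Approach and Contributions.} Our results concern the quantity
\begin{equation}\label{eq:bar}
\bar\rho(C,\gamma):=1-\exp\left(-\frac{1-C\gamma}{\sum_{c=1}^C(1-c\gamma)}\right),\qquad 0<\gamma<1/C .
\end{equation}
\emph{(i)} We prove, under Assumption~\ref{ass}, that no efficient algorithm beats $\bar\rho$, and that no constant ratio is possible at failure rate $1/C$. \emph{(ii)} We give a randomized algorithm that attains $\bar\rho$ as $\gamma\downarrow0$, for every $C$. Its guarantee holds for each group and each failure scenario, even against a planner who knows the scenario in advance. \emph{(iii)} We give a simple deterministic algorithm that is within a factor $6$ of $\bar\rho$ for all $C\ge 2$ and all $\gamma$. \emph{(iv)} We give a deterministic algorithm that attains $\bar\rho$ asymptotically as $C$ grows, for every fixed value of $C\gamma$ in $(0,1)$.

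\medskip
\noindent\textbf{Related Work.} Three lines of research are relevant.

\textit{Algorithmic Fairness.} Tsang et al.~\cite{tsang} introduced maximin group fairness for influence maximization, and Becker et al.~\cite{becker} studied randomized versions. Without failures, the problem is an instance of multi-objective submodular maximization. It admits ratio $1-1/e-\varepsilon$ when there are few objectives~\cite{cvz,udwani}, and no positive ratio when their number is unrestricted~\cite{krause}. Our hardness results already hold for two groups. Nguyen and Thai~\cite{nguyen} combine several objectives with removals, but minimize the number of selected nodes and give bicriteria guarantees. We know of no earlier constant-factor algorithm for the problem of~\cite{source} that respects the budget and allows a constant failure rate.

\textit{Submodular Optimization.} For one objective, Orlin, Schulz and Udwani~\cite{osu} approach $1-1/e$ for very small $J$ and obtain $0.387$ for $J=o(\sqrt I)$. Bogunovic et al.~\cite{bog} extend $0.387$ to nearly linear $J$. Tzoumas et al.~\cite{tzoumas} allow any $J$, with a guarantee that depends on curvature. We use two ideas from other settings. The first is to give each monitor a private share of the population, as in the maximin support objective for committee elections~\cite{cevallos}. The second is addition-robustness, introduced by D\"utting et al.~\cite{dutting}: a random solution should remain good when an unknown set is covered for free. Fu, Zhang and Tao~\cite{fu} obtain ratio $1-1/e$ for coverage in that model from the gradient of the Poisson extension (see also~\cite{dry}). Inequality~\eqref{eq:mean} below is their argument, adapted to unequal budgets. Our adversary sees the random solution before acting, so we also need that guarantee to hold for all failure sets at once.

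\textit{Hardness of Approximation.} We use Feige's theorem on maximum coverage~\cite{feige}, in the form given in~\cite{efs}, and Manurangsi's consequence~\cite{manurangsi} of the Small Set Expansion Hypothesis~\cite{rs}. An ordinary gap reduction does not suffice here. The value of a solution is itself hard to estimate, so a good solution need not reveal the optimal value; see~\cite{fj} for this distinction. We instead use the algorithm's division of its budget to prune a search tree, a technique from the study of membership comparable sets~\cite{ogihara,sivakumar}.

\section{Fair and Robust Graph Covering and Its Approximability}\label{sec:problem}

We use the model of~\cite{source}, in set notation. A directed graph has a set $\cN$ of $N$ nodes, partitioned into nonempty groups $\cN_1,\dots,\cN_C$. A monitor covers its out-neighbors. Let $f_c(S)$ be the fraction of $\cN_c$ covered by $S\subseteq\cN$. Given integers $0\le J<I\le N$, define
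\[
W(S):=\min_{c}\ \min_{|Z|\le J} f_c(S\sm Z),\qquad W^\star:=\max_{|S|\le I}W(S).
\]
Thus $W^\star$ is the largest level at which the fairness constraints of~\cite{source} are feasible. Throughout, $Z$ denotes a set of at most $J$ failed nodes, and $O$ denotes a comparison solution with at most $I$ nodes. We write $x_+=\max\{x,0\}$.

\begin{definition}\label{def:rho}
For fixed $C$ and $\gamma$, let $\rho^\star(C,\gamma)$ be the supremum of all $\rho$ with the following property. Some randomized polynomial-time algorithm, on every instance with $C$ groups and $J\le\gamma I$, returns a set $S$ of at most $I$ nodes such that $W(S)\ge\rho W^\star$ with probability at least $1-1/(3C)$.
\end{definition}

We specify the success probability because $W(S)$ is hard to evaluate, so one cannot simply keep the best of several runs. Our algorithms can achieve any constant success probability below one.

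The Small Set Expansion Hypothesis (SSEH)~\cite{rs} states that for every $\eta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular weighted graph, decide whether some set containing a $\delta$ fraction of the vertices has edge expansion at most $\eta$, or every such set has edge expansion at least $1-\eta$.

\begin{assumption}\label{ass}
SSEH holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold. The lower bounds on $\rho^\star$ need no assumption.
\begin{enumerate}
\item[(i)] For every $C\ge1$, \ $\displaystyle\lim_{\gamma\downarrow0}\rho^\star(C,\gamma)=1-e^{-1/C}$.
\item[(ii)] Let $C\ge2$. If $\gamma\ge1/C$, then $\rho^\star(C,\gamma)=0$. If $0<\gamma<1/C$, then
\[
\frac{\bar\rho(C,\gamma)}6\ \le\ \frac{1-C\gamma}{C+1}\ \le\ \rho^\star(C,\gamma)\ \le\ \bar\rho(C,\gamma).
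\]
\item[(iii)] For every $\alpha\in(0,1)$, \ $\displaystyle\lim_{C\to\infty}C\,\rho^\star(C,\alpha/C)=\frac{2(1-\alpha)}{2-\alpha}$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:hard} gives the hardness results and Section~\ref{sec:alg} the algorithms. Complete proofs appear in the supplemental material that follows the references.

\section{Computational Price of Group Fairness}\label{sec:hard}

The price of group fairness in~\cite{source} measures the coverage that an exact optimizer gives up in order to be fair. Here we bound the fairness that is lost because the optimizer must be efficient.

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{ass}, $\rho^\star(C,\gamma)\le\bar\rho(C,\gamma)$ for all $C\ge2$ and $0<\gamma<1/C$.
\end{theorem}

\noindent\textit{Proof Sketch.} Each group has slightly more than $J$ well-connected nodes, called guards. In every group but one, the guards withstand any $J$ failures. The exposed group $j$ must rely on a pool of ordinary nodes, which encodes a hard maximum coverage instance. The pools operate at very different scales, so that pool $j$ also serves the groups after $j$ well enough. The optimum buys the guards of groups $1,\dots,j$ and spends about $I-jJ$ on pool $j$. An algorithm that cannot identify $j$ must pay $J$ in every group, and then has $I-CJ$ monitors to divide among all pools. The best division gives~\eqref{eq:bar}. \hfill$\blacksquare$

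\medskip
\noindent\textbf{Nearly Perfect Instances.} In that construction, $W^\star$ is small and unknown to the algorithm. The two thresholds $1-e^{-1/C}$ and $\gamma=1/C$ depend neither on these features nor on the success probability in Definition~\ref{def:rho}.

\begin{theorem}\label{thm:perfect}
Fix $C\ge2$ and $\gamma,\varepsilon\in(0,1)$. Under Assumption~\ref{ass}, no randomized polynomial-time algorithm returns a set $S$ of at most $I$ nodes with
\[
\EX\,W(S)\ \ge\ \min\{1-e^{-1/C},\,(1-C\gamma)_+\}+\varepsilon
\]
on every instance with $C$ groups, $J\le\gamma I$ and $W^\star\ge1-\varepsilon$.
\end{theorem}

For example, take ten groups and a failure rate of $10\%$. Even when $99\%$ of every group can be covered in every scenario, it is hard to guarantee $1\%$.

\section{Solution Approach}\label{sec:alg}

None of our algorithms evaluates $W$ or knows $W^\star$. The first two satisfy a guarantee that is stronger than Definition~\ref{def:rho} requires.

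\begin{definition}
A set $S$ is \emph{$\rho$-competitive} if $f_c(S\sm Z)\ge\rho f_c(O\sm Z)$ for all $c$, all $|Z|\le J$ and all $|O|\le I$.
\end{definition}

Such a set has $W(S)\ge\rho W^\star$. Multiplying by $|\cN_c|$ and summing shows that its worst-case total coverage is also at least $\rho$ times the optimum without fairness constraints. It therefore approximates both the constraints and the objective of the problem in~\cite{source}.

\medskip
\noindent\textbf{Private Coverage.} Fix a group, and split each of its nodes into $N^2+1$ \emph{tokens}. Let $\mu$ be the uniform probability measure on these tokens, and let $\iota$ be the mass of one token. Let $\Gamma(S)$ be the set of tokens whose nodes are covered by $S$, so that $f_c(S)=\mu(\Gamma(S))$. We add a subscript $c$ when several groups are in play.

\begin{lemma}\label{lem:core}
Let each $v$ in a set $V$ have a set of tokens $\Gamma(v)$, and let $1\le a\le|V|$. In polynomial time one can find $A\subseteq V$ with $|A|=a$, a nonnegative integer multiple $\lambda$ of $\iota$, and disjoint sets $D_v\subseteq\Gamma(v)$ for $v\in A$, with union $D$, such that
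\[
\lambda\le\mu(D_v)\le\lambda+\iota\quad(v\in A),\qquad\qquad \mu(\Gamma(w)\sm D)\le\lambda\quad(w\in V\sm A).
\]
\end{lemma}

We call $D_v$ the \emph{private set} of $v$ and $\lambda$ the \emph{level}. When $V=\cN$, we call $A$ a \emph{core} of the group. Giving every group a core of the same size is already optimal up to a constant factor.

\begin{proposition}\label{prop:det}
If $b:=\lfloor I/C\rfloor>J$, then the union of one core of size $b$ for each group is $\frac{b-J}{b+I}$-competitive.
\end{proposition}

\noindent\textbf{Small Failure Rates.} To reach the exact threshold, we combine a small core with random sampling.

\begin{theorem}\label{thm:sample}
For every $\varepsilon\in(0,1)$ there are $\kappa>0$ and a randomized polynomial-time algorithm with the following guarantee. If $J+1\le\kappa I/C$, it returns a set of at most $I$ nodes that is $(1-\varepsilon)(1-e^{-1/C})$-competitive with probability at least $1-Ce^{-\kappa I/C}$.
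\end{theorem}

\noindent\textit{Proof Sketch.} Each group receives $I/C$ monitors. A small fraction of them form a core, which is still much larger than $J$. The rest are sampled from a distribution that is good in expectation whichever part of the core survives. Each sample adds at most $\lambda$ to the private sets, while the core is worth much more than $\lambda J$. So failures among the samples cost little, and the coverage is concentrated enough for a union bound over all failures in the core. \hfill$\blacksquare$

\medskip
\noindent\textbf{Many Groups.} At $\gamma=\alpha/C$, Proposition~\ref{prop:det} gives about $(1-\alpha)/C$. An unequal division of the budget closes the gap to Theorem~\ref{thm:hard}.

\begin{theorem}\label{thm:many}
Let $\alpha\in(0,1)$ and $0<\rho<2(1-\alpha)/(2-\alpha)$. There are a constant $K$ and a deterministic polynomial-time algorithm that returns a set $S$ with $|S|\le I$ and $W(S)\ge\rho W^\star/C$ whenever $C\ge K$, $I\ge KC$ and $J\le\alpha I/C$.
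\end{theorem}

\noindent\textit{Proof Sketch.} Give each group a core slightly larger than $J$. As long as a small set of monitors helps many groups at once, buy it and retire those groups. Sort the remaining groups by level. If the core of the $c$th group is not enough for it, then the optimum must contain nearly all of the first $c$ cores. This limits the budget that the optimum has left for that group. We divide our spare monitors in proportion to these limits. \hfill$\blacksquare$

\medskip
\noindent\textbf{Conclusion.} Fairness and a small failure rate each leave the approximability of graph covering unchanged, but together they cost a factor of order $C$. We have determined the optimal ratio as $\gamma\downarrow0$, its leading term for many groups, and the failure rate at which it vanishes. For fixed $C\ge2$ and $0<\gamma<1/C$, our bounds differ by a factor of at most $2(C+1)/(C-1)$, and the exact value remains open. It is also open whether SSEH can be removed. Theorems~\ref{thm:sample} and~\ref{thm:many} are asymptotic, whereas Proposition~\ref{prop:det} needs only $\lfloor I/C\rfloor>J$.

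\appendix

\section{Supplemental Material: Proof of the Statement in Section~\ref{sec:problem}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $I$ is bounded by a constant, enumeration of all solutions and failure sets solves the problem exactly in polynomial time. So, for the lower bounds, we may assume that $I$ exceeds any given constant.

\emph{(i)} Given $\varepsilon$, take $\kappa$ from Theorem~\ref{thm:sample}. For $\gamma\le\kappa/(2C)$ and large $I$, that theorem applies and its failure probability is at most $1/(3C)$. This gives the lower bound. The upper bound follows from Theorem~\ref{thm:hard} when $C\ge2$. When $C=1$, it follows from~\cite{feige} by taking $J=0$.

\emph{(ii)} Let $\gamma\ge1/C$. An algorithm with ratio $\rho>0$ has $\EX\,W(S)\ge\frac23\rho W^\star$, which contradicts Theorem~\ref{thm:perfect} for small $\varepsilon$. Now let $0<\gamma<1/C$. The ratio in Proposition~\ref{prop:det} is at least $(1-C\gamma-C/I)/(C+1)$, and Theorem~\ref{thm:hard} gives the upper bound. Since $\sum_c(1-c\gamma)>(C-1)/2$,
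\[
\bar\rho(C,\gamma)\le\frac{2(1-C\gamma)}{C-1}\le6\,\frac{1-C\gamma}{C+1}.
\]

\emph{(iii)} At $\gamma=\alpha/C$ we have $\sum_c(1-c\gamma)=C-\alpha(C+1)/2$. Hence $C\bar\rho(C,\alpha/C)\to(1-\alpha)/(1-\alpha/2)$. Apply Theorems~\ref{thm:hard} and~\ref{thm:many}.
\end{proof}

\section{Supplemental Material: Proofs of Statements in Section~\ref{sec:hard}}

\subsection{Supporting Results}

\begin{lemma}[{\cite{feige}; \cite[Proposition 3.2]{efs}}]\label{lem:feige}
For every $\theta>0$, a polynomial-time reduction maps a formula $\varphi$ to an integer $k$ and a set system in which each set contains exactly a $1/k$ fraction of the universe. If $\varphi$ is satisfiable, some $k$ sets cover the universe. Otherwise, for every $t$, any $t$ sets cover a fraction at most $1-e^{-t/k}+\theta$.
\end{lemma}

The cited proposition treats $t/k$ up to an arbitrary constant. This suffices, because the bound is trivial for $t/k\ge\ln(1/\theta)$.

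The auxiliary graphs below are undirected and have a loop at every vertex. The \emph{density} of a vertex set is the fraction of vertices it contains. A graph is \emph{$\eta$-joined} if any two sets of density greater than $\eta$ have an edge, possibly a loop, between them. In such a graph, a set of density greater than $\eta$ has a neighborhood of density at least $1-\eta$.

In a \emph{product} of graphs, two tuples are adjacent if they are adjacent in every coordinate. The product of an $\eta_1$-joined graph and an $\eta_2$-joined graph is $(\eta_1+\eta_2)$-joined. Indeed, if a set has density greater than $\eta_1+\eta_2$, then more than an $\eta_1$ fraction of the first coordinates have fibers of density greater than $\eta_2$. Given two such sets, choose two adjacent first coordinates of this kind, and then an edge between their fibers.

\begin{lemma}\label{lem:gadget}
Assume SSEH. Let $q\ge2$ be a power of two and let $\eta\in(0,1)$. A polynomial-time reduction maps a formula $\psi$ to a graph $H$ with the following properties. If $\psi$ is satisfiable, $H$ has $q$ disjoint vertex sets, called \emph{clusters}, each of density at least $(1-\eta)/q$, with no edges between different clusters. Otherwise, $H$ is $\eta$-joined.
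\end{lemma}

\begin{proof}
By~\cite[Lemma 4]{manurangsi}, under SSEH it is NP-hard, for every $\delta>0$, to distinguish two kinds of hypergraphs. In a yes-instance, the vertices have a bisection in which each side fully contains at least a $1/2-\delta$ fraction of the hyperedges. In a no-instance, every set of at most half the vertices fully contains at most a $\delta$ fraction of the hyperedges.

Let $H_0$ be the intersection graph of the hyperedges. In a yes-instance, $H_0$ has two disjoint sets of density at least $1/2-\delta$ with no edge between them. In a no-instance, any family of more than a $\delta$ fraction of the hyperedges spans more than half the vertices. Two such families therefore contain intersecting hyperedges, so $H_0$ is $\delta$-joined.

Write $q=2^s$, take $\delta=\eta/(2s)$, and let $H$ be the product of $s$ copies of $H_0$. In a yes-instance, the products of the two sets give $q$ clusters of density at least $(1-2\delta)^s/q\ge(1-\eta)/q$. In a no-instance, $H$ is $s\delta$-joined.
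\end{proof}

\begin{lemma}\label{lem:guess}
Fix $M\ge2$ and $\tau>0$. Suppose that a randomized polynomial-time procedure receives formulas $\varphi,\psi_1,\dots,\psi_M$, outputs an index in $\{1,\dots,M\}$, and may also raise a flag. Suppose that:
\begin{enumerate}
\item[(a)] it never raises the flag when $\varphi$ is unsatisfiable;
\item[(b)] if $\varphi$ is satisfiable and $\psi_j$ is the only satisfiable formula among $\psi_1,\dots,\psi_M$, then it raises the flag with probability at least $\tau$, or it outputs $j$ with probability at least $1/M+\tau$.
\end{enumerate}
Then $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}

\begin{proof}
By the Valiant--Vazirani theorem~\cite{vv}, it suffices to reject every unsatisfiable formula and to accept every uniquely satisfiable formula with probability at least $1/2$.

Given $\varphi$ on $n$ variables, maintain a list of partial assignments, starting with the empty one. For each variable in turn, extend every entry in both ways. Then, while the list has at least $M$ entries, do the following. Choose $M$ entries, and let $\psi_1,\dots,\psi_M$ be the corresponding restrictions of $\varphi$. Run the procedure $\Theta(\tau^{-2}\log(Mn))$ times. Accept if it ever raises the flag. Otherwise, delete an entry whose index was output least often. At the end, accept if some entry satisfies $\varphi$.

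By (a), an unsatisfiable formula is never accepted. Suppose that $\varphi$ has exactly one satisfying assignment. Its prefix is at risk only when it is among the $M$ chosen entries, and then (b) applies. By Hoeffding's inequality, with probability at least $1-1/(2Mn)$, either the flag is raised or the index of this prefix has frequency above $1/M$. In the latter case it is not deleted. There are at most $Mn$ deletions, so a union bound completes the proof.
\end{proof}

In the instances below, each group has $L$ \emph{clients} and some \emph{candidates}, and all edges lead from candidates to clients. We add isolated nodes so that all groups have equal size. We then measure coverage as a fraction of the $L$ clients. This rescales all values by a common factor, which can be made as close to one as desired by increasing $L$. The true values are never larger than the rescaled ones. Clients and isolated nodes cover nothing, so we ignore them as monitors.

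\subsection{Instances with Guards and Pools}

Fix a power of two $q\ge2$ and rational constants $\theta,\gamma_0>0$. For each group $c$, fix rational constants $w_c\in(0,1]$, $w'_c\in[0,1]$ and $k_c/I>0$. Given $\varphi,\psi_1,\dots,\psi_C$, apply Lemma~\ref{lem:feige} to $\varphi$. Apply Lemma~\ref{lem:gadget} with $\eta=1/(4q)$ to each $\psi_c$ to get a graph $H_c$. Set
\[
g=\gamma_0I,\qquad J=g-\frac g{2q}.
\]
Group $c$ has two kinds of candidates.
\begin{itemize}
\item There are $g$ \emph{guards}. Label them with the vertices of $H_c$, using each label equally often, and do the same for the clients of group $c$. A guard covers the clients of its group whose labels are adjacent to its own.
\item Take $k_c/k$ disjoint copies of the set system, and divide $w_cL$ clients of group $c$ evenly among their elements. There is one \emph{pool node} for each set in each copy. It covers the clients of the elements in that set.
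\end{itemize}
In addition, a fixed set of $w'_cL$ clients of group $c$ is covered by every pool node of groups $1,\dots,c-1$. We choose $I$, and then $L$, so that all divisions are exact. There are constantly many divisibility conditions, so the instance has polynomial size.

If $\psi_c$ is unsatisfiable, then the guards of group $c$ cover at least $1-\eta$ of it after any $J$ failures. This is because the labels of the survivors have density at least $1/(2q)>\eta$. If $\varphi$ is satisfiable, then each pool $c$ has a \emph{perfect cover}: $k_c$ nodes that cover disjoint fractions $w_c/k_c$ of group $c$.

Given a solution $S$, let $n_c$ be the number of candidates of group $c$ in $S$. Let $T_c$ consist of any $(n_c-J)_+$ pool nodes of group $c$ in $S$, or of all of them if there are fewer. \emph{Raise the flag} if, for some $c$ and some copy of the set system, the $t$ sets of $T_c$ in that copy cover more than a fraction $1-e^{-t/k}+\theta$ of it. By Lemma~\ref{lem:feige}, this rule satisfies condition (a) of Lemma~\ref{lem:guess}.

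\begin{lemma}\label{lem:attack}
If $\psi_j$ is satisfiable and the flag is not raised, then
\[
W(S)\le\frac2q+w'_j+w_j\left(1-e^{-(n_j-J)_+/k_j}+\theta\right).
\]
\end{lemma}

\begin{proof}
Mark $g/(2q)$ guards of group $j$ whose labels lie in one cluster of $H_j$. They cover no client whose label lies in another cluster, so they cover at most $1/q+\eta\le2/q$ of the group. Fail all unmarked guards of group $j$ in $S$, and all its pool nodes in $S\sm T_j$. If $S$ contains $x$ guards of group $j$, this uses at most $\min\{x,J\}+(J-x)_+=J$ failures.

Candidates of other groups cover at most $w'_j$ of group $j$. Since the flag is not raised, Jensen's inequality over the copies shows that $T_j$ covers at most $w_j(1-e^{-|T_j|/k_j}+\theta)$. Add the three contributions.
\end{proof}

\subsection{The General Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that an algorithm has ratio $\rho>\bar\rho(C,\gamma)$. After decreasing $\gamma$ slightly, we may assume that it is rational. Write $\bar\rho=1-e^{-\sigma}$, where $\sigma=(1-C\gamma)/\sum_c(1-c\gamma)$. Let $1/\theta$ be a large power of two, and use the instance above with
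\[
\gamma_0=\gamma,\qquad k_c=I-cg,\qquad w_c=\theta^{\,C+1-c},\qquad w'_c=\theta w_c,\qquad q=2\theta^{-(C+1)}.
\]
Suppose that $\varphi$ is satisfiable and that $\psi_j$ is the only satisfiable formula among the $\psi_c$.

\emph{The optimum.} Let $O$ consist of all guards of groups $1,\dots,j$ and a perfect cover of pool $j$. Then $|O|=jg+k_j=I$. Consider any $J$ failures.
\begin{itemize}
\item A group $c<j$ has coverage at least $1-\eta\ge w_j$.
\item For a group $c>j$, we have $j\le C-1$, so $k_j>g>J$. Some pool node survives and covers $w'_c\ge w_j$ of that group.
\item For group $j$, suppose that $z$ nodes of the perfect cover fail. The rest of it covers $w_j(1-z/k_j)$. Also, at least $z$ guards survive, and because of the loops they cover at least $z/g$. If $z\ge w_jg$, the guards give $w_j$. Otherwise the pool gives at least $w_j(1-w_jg/k_j)$.
\end{itemize}
Hence
\begin{equation}\label{eq:opt}
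W^\star\ge w_j\left(1-\frac{\theta\gamma}{1-C\gamma}\right).
\end{equation}

\emph{The algorithm.} Let $S$ be its output. Since $\sum_c(1-c\gamma)>1/2$ and $C\gamma<1$,
\[
\sum_c(n_c-J)\le I-CJ=\left(1-C\gamma+\frac{C\gamma}{2q}\right)I\le(\sigma+\theta)\sum_ck_c .
\]
So we can find an index $c_0$ with $n_{c_0}-J\le(\sigma+\theta)k_{c_0}$. If $c_0=j$ and the flag is not raised, then Lemma~\ref{lem:attack} and $2/q\le\theta w_j$ give $W(S)\le w_j(\bar\rho+4\theta)$. By~\eqref{eq:opt}, this is less than $\rho W^\star$ when $\theta$ is small enough. That event therefore has probability at most $1/(3C)$.

Our procedure outputs a uniformly random index other than $c_0$. If the flag is raised with probability less than $1/(3C)$, then the output is $j$ with probability at least
\[
\frac{1-2/(3C)}{C-1}=\frac1C+\frac1{3C(C-1)}.
\]
Lemma~\ref{lem:guess}, with $M=C$ and $\tau=1/(3C^2)$, now contradicts Assumption~\ref{ass}.
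\end{proof}

\subsection{Nearly Perfect Instances}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
We treat the two terms of the minimum separately. In each case we assume that the algorithm exists and build a procedure for Lemma~\ref{lem:guess}. To check condition (b), we suppose that $\varphi$ is satisfiable and that $\psi_j$ is the only satisfiable formula in the list.

\emph{The bound $1-e^{-1/C}$.} Let $1/\theta$ be a large power of two, with $\theta\le\min\{\gamma,1/(2C)\}$. Use guards and pools with
\[
\gamma_0=\theta,\qquad k_c=(1-C\theta)I,\qquad w_c=1,\qquad w'_c=0,\qquad q=2/\theta .
\]
All guards, together with a perfect cover of pool $j$, form a solution of size $I$. Its value is at least $\min\{1-\eta,\,1-J/k_j\}\ge1-2\theta$. So $W^\star\ge1-\varepsilon$ when $\theta$ is small and $L$ is large.

Run the algorithm, and output each index $c$ with probability at least $n_c/I$. Suppose that the flag has probability less than $\theta$ and that $\EX\,n_j/I<1/C+\theta$. Lemma~\ref{lem:attack} and Jensen's inequality give
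\[
\EX\,W(S)\le1-\exp\left(-\frac{1/C+\theta}{1-C\theta}\right)+3\theta<1-e^{-1/C}+\varepsilon
\]
for small $\theta$, contrary to the guarantee. So Lemma~\ref{lem:guess} applies with $M=C$ and $\tau=\theta$.

\emph{The bound $(1-C\gamma)_+$.} Choose a rational $\alpha$ with $0<\alpha<\min\{1,C\gamma\}$ and $1-\alpha\le(1-C\gamma)_++\varepsilon/4$. Take an integer $M\ge4/\varepsilon$. Choose $q$ and $\eta$ so that $(M+1)\eta+1/q\le\varepsilon/4$ and $M\eta<1-\alpha$. Apply Lemma~\ref{lem:gadget} to $\psi_1,\dots,\psi_M$ to get $H_1,\dots,H_M$, and let $\Omega$ be the product of their vertex sets.

Each group has $M$ blocks of $g$ candidates, where $|\Omega|$ divides $g$ and $\alpha g$ is an integer. Label each block, and the clients of each group, evenly with the elements of $\Omega$. A candidate in block $i$ covers a client of its own group if their labels are adjacent in every coordinate other than $i$. Set $I=Cg$ and $J=\alpha g\le\gamma I$.

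Consider the solution that takes block $j$ in every group. After any $J$ failures, the surviving labels in each group have density at least $1-\alpha>M\eta$. The covering relation of block $j$ is a product of $M-1$ graphs that are $\eta$-joined and one complete graph. So each group has coverage at least $1-M\eta$, and $W^\star\ge1-\varepsilon$ for large $L$.

Given the algorithm's output $S$, choose a group with at most $g$ candidates in $S$. Let $s_ig$ of them lie in block $i$. Output each index $i$ with probability at least $s_i$, and never raise the flag. We claim that
\begin{equation}\label{eq:dense}
W(S)\le1-\alpha+s_j+\varepsilon/4 .
\end{equation}
Put $x=\alpha-s_j-M\eta$. If $x<0$, the claim is trivial. Otherwise, consider the monitors of the chosen group. Fail the $s_jg$ monitors in block $j$. Fail those whose $j$th coordinate lies in no cluster of $H_j$; there are at most $M\eta g$ of them. Sort the rest into $q$ classes by the cluster of their $j$th coordinate, and fail the $\lfloor qx\rfloor$ smallest classes. These classes contain at most $xg$ monitors, so at most $J$ monitors fail in total. No client whose $j$th coordinate lies in one of these $\lfloor qx\rfloor$ clusters remains covered. Such clients make up at least $x-1/q-\eta$ of the group, which proves~\eqref{eq:dense}.

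The guarantee and~\eqref{eq:dense} give $\EX\,s_j\ge\varepsilon/2\ge2/M$. So Lemma~\ref{lem:guess} applies with $\tau=1/M$.
\end{proof}

\section{Supplemental Material: Proofs of Statements in Section~\ref{sec:alg}}

\subsection{Private Coverage}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Start with any $a$ members of $V$ and empty private sets. Let $\lambda$ always denote the smallest mass of a private set. While some $w\in V\sm A$ has $\mu(\Gamma(w)\sm D)>\lambda$, choose $D_w\subseteq\Gamma(w)\sm D$ of mass $\lambda+\iota$, and let $w$ replace a member of $A$ whose private set has mass $\lambda$. The private sets remain disjoint, and their sizes differ by at most one token. Each step increases $|D|$ by one, so the process stops after polynomially many steps. When it stops, both conditions hold.
\end{proof}

For a core $A$ of size $a$ of group $c$, and for all $O$ and $Z$, we have
\begin{align}
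f_c(A\sm Z)&\ge\lambda(a-J),\label{eq:c1}\\
f_c(O\sm Z)&\le f_c(A\sm Z)+(\lambda+\iota)J+\lambda I.\label{eq:c2}
\end{align}
Inequality~\eqref{eq:c1} counts the private sets of the survivors. For~\eqref{eq:c2}, consider a token covered by $O\sm Z$ but not by $A\sm Z$. It lies either in $D_v$ for some $v\in A\cap Z$, or in $\Gamma(w)\sm D$ for some $w\in O\sm A$.

If $\lambda=0$, then $D$ has at most $N$ tokens, so every node of the group has a token outside $D$. Then no $w\notin A$ covers any node of the group, and $f_c(O\sm Z)\le f_c(A\sm Z)$. We call such a group \emph{trivial}; its core alone meets every guarantee below. For any other group, $\iota\le\lambda$, so each private set has mass at most $2\lambda$.

\begin{proof}[Proof of Proposition~\ref{prop:det}]
The union has at most $Cb\le I$ nodes. Multiply~\eqref{eq:c2} by $b-J$ and use~\eqref{eq:c1} with $a=b$ to get
\[
(b-J)f_c(O\sm Z)\le(b+I)f_c(A\sm Z)+(b-J)J\iota .
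\]
All values of $f_c$ are integer multiples of $(N^2+1)\iota$, and the last term is at most $N^2\iota$. It can therefore be dropped.
\end{proof}

\subsection{Small Failure Rates}

We use the lower-tail bound for self-bounding functions~\cite{blm}. Let $X\ge0$ be a function of independent random variables. Suppose that for each $i$ there is a function $X_i$, not depending on the $i$th variable, such that $0\le X-X_i\le1$ and $\sum_i(X-X_i)\le X$. Then, for $\theta\in(0,1)$,
\begin{equation}\label{eq:blm}
\Pr[X\le(1-\theta)\EX X]\le\exp(-\theta^2\,\EX X/2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $\theta=\varepsilon/5$. Choose $0<\kappa\le\theta^3/4$ so small that the binary entropy of $\kappa/\theta$, in nats, is at most $\theta^2/4$. Put
\[
b=I/C,\qquad a=\lceil\theta b\rceil,\qquad m=\lfloor b\rfloor-a,\qquad s=m/I\le1 .
\]
From $J+1\le\kappa b$ we get $m\ge(1-2\theta)b$, $J\le(\kappa/\theta)a$ and $2(J+1)\le\theta a$.

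For each group we choose at most $a+m\le I/C$ nodes, and we return the union $S$. Fix a group $c$, and compute a core $A$ of size $a$. We may assume that the group is not trivial.

\emph{The distribution.} For a probability vector $p$ on $\cN\sm A$ and a token $u\notin D$, let $y_u=m\sum_{w:\,u\in\Gamma(w)}p_w$. Set $y_u=0$ for $u\in D$. We compute $p$ such that
\begin{equation}\label{eq:fw}
m\sum_{u\in\Gamma(w)\sm D}e^{-y_u}-\sum_uy_ue^{-y_u}\le2\qquad\text{for all }w\notin A .
\end{equation}
The left side is the derivative of $\Psi(p)=\sum_u(1-e^{-y_u})$ along the segment from $p$ to the point mass at $w$. If there are $T$ tokens, the second derivative along this segment is at least $-m^2T$. So, when the left side is at least $1$, a step of length $1/(m^2T)$ increases $\Psi$ by at least $1/(2m^2T)$. Evaluating the exponentials to inverse-polynomial accuracy, we either find such a $w$ or verify~\eqref{eq:fw}. Since $0\le\Psi\le T$, polynomially many of these Frank--Wolfe steps suffice.

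Let $B$ be the set of nodes obtained from $m$ independent samples from $p$. The group's monitors are $A\cup B$.

\emph{The expectation.} For $Y\subseteq A$ with $|Y|\le J$, define
\[
P=\Gamma(A\sm Y)\cup D,\qquad F_Y=\mu(P\cup\Gamma(B)).
\]
Note that $F_Y\ge\mu(D)\ge\lambda a$. We claim that for every $O$, and every $Z$ with $Z\cap A=Y$,
\begin{equation}\label{eq:mean}
\EX F_Y+2\iota\ge(1-e^{-s})f_c(O\sm Z).
\end{equation}
Let $Q=\Gamma(O\sm A)\sm D$, so that $\Gamma(O\sm Z)\subseteq P\cup Q$. Summing~\eqref{eq:fw} over the at most $I$ nodes of $O\sm A$ and dividing by $I$ gives $s\sum_{u\in Q}e^{-y_u}\le\sum_uy_ue^{-y_u}+2$.

Let $\pi_u=1$ for $u\in P$, and $\pi_u=1-e^{-y_u}$ otherwise. Since $(1-y_u/m)^m\le e^{-y_u}$, token $u$ is counted in $F_Y$ with probability at least $\pi_u$. Hence
\[
\EX F_Y+2\iota\ge\iota\sum_u\left(\pi_u-y_ue^{-y_u}+se^{-y_u}\mathbf 1[u\in Q]\right).
\]
We bound each summand, writing $y=y_u$.
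\begin{itemize}
\item If $u\in P$, it is at least $1-ye^{-y}\ge1-1/e\ge1-e^{-s}$.
\item If $u\in Q\sm P$, it equals $1-e^{-y}+(s-y)e^{-y}$. This is at least $1-e^{-s}$, because a concave function lies below its tangents.
\item Otherwise, it equals $1-(1+y)e^{-y}\ge0$.
\end{itemize}
This proves~\eqref{eq:mean}.

\emph{All failure sets at once.} Let $X=F_Y/\lambda$, and let $X_i$ be its value with sample $i$ omitted. A sample covers mass at most $\lambda$ outside $D$, so $0\le X-X_i\le1$. The tokens lost by omitting different samples are disjoint, so $\sum_i(X-X_i)\le X$. Also $\EX X\ge a$. By the choice of $\kappa$, there are at most $e^{\theta^2a/4}$ sets $Y$. By~\eqref{eq:blm} and a union bound, with probability at least $1-e^{-\theta^2a/4}\ge1-e^{-\kappa b}$ we have $F_Y\ge(1-\theta)\EX F_Y$ for every $Y$.

Assume this event, take any $Z$, and put $Y=Z\cap A$. Consider a token counted in $F_Y$ but not covered by $(A\cup B)\sm Z$. It lies in $D_v$ for some $v\in Y$, or in $\Gamma(w)\sm D$ for some $w\in Z\sm A$. Since $2\lambda J\le\theta\lambda a\le\theta\,\EX F_Y$,
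\[
f_c(S\sm Z)\ge F_Y-2\lambda J\ge(1-2\theta)\EX F_Y .
\]
Likewise, $2\iota\le2\lambda\le\theta\,\EX F_Y$. Concavity gives $1-e^{-s}\ge(1-2\theta)(1-e^{-1/C})$. Together with~\eqref{eq:mean}, these bounds yield
\[
f_c(S\sm Z)\ge\frac{(1-2\theta)^2}{1+\theta}\,(1-e^{-1/C})\,f_c(O\sm Z)\ge(1-\varepsilon)(1-e^{-1/C})\,f_c(O\sm Z).
\]
A union bound over the groups completes the proof.
\end{proof}

\subsection{Many Groups}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Note that $\rho<1$. Choose a rational $\varepsilon$ with $0<\varepsilon<(1-\alpha)/4$ such that
\[
\Lambda:=\frac{1-\alpha/2+\varepsilon}{1-\alpha-4\varepsilon}<\frac1\rho .
\]
We take $K$ large in terms of $\alpha$, $\rho$ and $\varepsilon$; in particular, $K\ge4/\varepsilon$. The output $S$ is the union of the monitors chosen in three steps.

\emph{Step 1: Cores.} Let $a=J+\lceil\varepsilon I/C\rceil$, so that $Ca\le(\alpha+2\varepsilon)I\le I$. For each group $c$, choose a core $A_c$ of size $a$. Let $\lambda_c$ be its level and $D^c$ the union of its private sets. Put $A=\bigcup_cA_c$. Trivial groups need nothing more. Call the other groups \emph{active}, and for each of them define
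\[
h_c(X)=\mu_c\bigl(\Gamma_c(X\sm A_c)\sm D^c\bigr)/\lambda_c .
\]
This function is monotone and submodular, and each node adds at most one to it.

\emph{Step 2: Shared monitors.} Let $\beta=\varepsilon^2/2$ and $m=\lfloor\varepsilon\beta I/4\rfloor$. For large $K$, we have $m\ge\varepsilon\beta I/8$. Let $h$ be the sum of $h_c$ over the currently active groups. Run $m$ steps of the greedy algorithm on $h$ to get a set $X$. By the standard greedy bound~\cite{nwf},
\[
h(X)\ge(1-e^{-m/I})\,h(O)\ge\frac m{2I}\,h(O)\qquad\text{for all }|O|\le I .
\]
If $h(X)<\beta Cm/2$, stop. Otherwise, add $X$ to the solution, \emph{retire} every active group with $h_c(X)\ge\beta m/4$, and repeat.

In a round that adds a set $X$, the groups that stay active contribute at most $\beta Cm/4$ to $h(X)$. Each retired group contributes at most $m$, so at least $\beta C/4$ groups retire. There are thus at most $4/\beta$ such rounds, and they add at most $\varepsilon I$ monitors. When we stop,
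\begin{equation}\label{eq:noshare}
\sum_{c\text{ active}}h_c(O)<\varepsilon^2CI/2\qquad\text{for all }|O|\le I .
\end{equation}

\emph{Step 3: Unequal shares.} Renumber the groups so that the active ones come first, in nondecreasing order of $\lambda_c$. For $c=1,\dots,C$, define
\[
r_c=I-|A|+(C-c)a+2\varepsilon I,\qquad R=I-|A|-2\varepsilon I,\qquad t_c=\left\lceil\frac{R\,r_c}{r_1+\dots+r_C}\right\rceil .
\]
We have $R\ge(1-\alpha-4\varepsilon)I>0$ and $1\le t_c\le I-|A|$. Moreover,
\begin{equation}\label{eq:share}
\frac{r_c}{t_c}\le\frac{C(R+4\varepsilon I)+aC(C-1)/2}{R}\le C\left(1+\frac{\alpha/2+5\varepsilon}{1-\alpha-4\varepsilon}\right)=C\Lambda .
\end{equation}
For each active $c$, apply Lemma~\ref{lem:core} with size $t_c$ to $V=\cN\sm A_c$ and the token sets $\Gamma_c(w)\sm D^c$. Add the resulting set $A'_c$ to the solution, and let $\lambda'_c$ be its level. The new private sets are disjoint from $D^c$ and have mass at most $\lambda_c$. In particular, $\lambda'_c\le\lambda_c$.

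The solution is feasible, since $|S|\le|A|+\varepsilon I+R+C\le I$. Now let $O$ be an optimal solution, fix $Z$ and a nontrivial group $c$, and write $f=f_c(S\sm Z)$. We show that $f\ge\rho W^\star/C$.

\emph{Case 1: $c$ was retired.} The set $X$ that retired it gives $f\ge\lambda_c(\beta m/4-J)$. Since $J\le I/K$, this is at least $\lambda_c\varepsilon\beta^2I/64$ for large $K$. By~\eqref{eq:c2},
\[
W^\star\le f_c(O\sm Z)\le f+3\lambda_cI\le\left(1+\frac{192}{\varepsilon\beta^2}\right)f\le Cf
\]
for large $K$.

\emph{Case 2: $c$ is active and $\varepsilon\lambda_cI\ge W^\star$.} By~\eqref{eq:c1}, $f\ge\lambda_c\varepsilon I/C\ge W^\star/C$.

\emph{Case 3: $c$ is active and $\varepsilon\lambda_cI<W^\star$.} We first show that $|O\sm A|\le r_c$. Every group $j\le c$ is active and satisfies $\varepsilon\lambda_jI<W^\star$. Hence
\[
\mu_j(D^j)\le2\lambda_ja\le2\lambda_jI/C\le W^\star/2 .
\]
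Suppose that $|O\cap A_j|\le J$. Then all these monitors can fail, so
\[
W^\star\le f_j(O\sm A_j)\le\mu_j(D^j)+\lambda_jh_j(O).
\]
This gives $h_j(O)\ge W^\star/(2\lambda_j)>\varepsilon I/2$. By~\eqref{eq:noshare}, it happens for fewer than $\varepsilon C$ groups $j\le c$. Every other $j\le c$ has $|A_j\sm O|\le a-J-1\le\varepsilon I/C$. Counting the cores of the groups after $c$ in full, we obtain
\[
|A\sm O|\le\varepsilon Ca+\varepsilon I+(C-c)a\le2\varepsilon I+(C-c)a .
\]
Therefore $|O\sm A|=|O|-|A|+|A\sm O|\le r_c$.

Consider a token of group $c$ that is covered by $O\sm Z$ but not by $S\sm Z$. Either it lies in the private set of a failed member of $A_c\cup A'_c$, or it lies in no private set and is covered by a node of $O\sm S$. Each such node covers mass at most $\lambda'_c$ outside the private sets. Hence
\[
W^\star\le f_c(O\sm Z)\le f+2\lambda_cJ+\lambda'_cr_c .
\]
By~\eqref{eq:c1}, $f\ge\lambda_c\varepsilon I/C\ge\varepsilon\lambda_cJ$. The $a+t_c$ members of $A_c\cup A'_c$ have disjoint private sets of mass at least $\lambda'_c$, and at least $t_c$ of them survive. So $f\ge\lambda'_ct_c$. With~\eqref{eq:share}, we conclude that
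\[
W^\star\le\left(1+\frac2\varepsilon+C\Lambda\right)f\le\frac C\rho\,f ,
\]
where the last inequality holds for large $K$ because $\Lambda<1/\rho$.
\end{proof}

\end{document}
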